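# Windowed Nonparametric Involutive Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric involutive MCMC (NP-iMCMC), due to Mak, Zaiser and Ong, turns a family of finite-dimensional involutions into a sampler for a probabilistic program. Its correctness theorem assumes that the program is integrable and almost surely terminating, and that the involutions are differentiable and commute with projections. We show that the sampler can loop forever while all of these assumptions hold. We then present *windowed* NP-iMCMC, which confines each iteration to a random range of dimensions, and prove that it halts and is reversible assuming integrability alone. It inherits convergence from the finite-dimensional samplers, and its error is bounded in terms of their spectral gaps, which may tend to zero. Finally, we determine up to an absolute constant the asymptotic minimax cost of black-box inference for programs with bounded weights. A windowed sampler attains it. If the running time has tail $n^{-\alpha}$ under the prior and $n^{-\beta}$ under the posterior, mean square error $O(1/T)$ can be guaranteed from $T$ program steps exactly when $\alpha+\beta>1$.

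## 1 Introduction

A program in a *universal probabilistic programming language* (PPL) decides at run time how many random values to draw. Its posterior therefore lives on a union of spaces of all dimensions, and a Markov chain Monte Carlo (MCMC) sampler has to move between them. NP-iMCMC (Mak et al., 2022) does this generically. It applies an involution to the current state and, for as long as the program does not terminate on the result, appends fresh coordinates and tries again.

The main theorem of that paper states that the posterior is invariant, given integrability, almost sure termination and projection commutation. The last two assumptions are restrictive. Almost sure termination, as formulated there, excludes supercritical grammars and hard constraints. Projection commutation excludes step sizes that shrink with the dimension. The theorem also leaves convergence and cost open, and its authors note that one iteration may take infinite expected time.

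**Contributions.** We introduce ***windowed NP-iMCMC***, which contains NP-iMCMC as a special case, and prove the following.

- The invariance theorem for NP-iMCMC is false as stated (Prop. 3.1). Among involutions that commute with all projections, we characterise those for which it is true (Prop. 3.4).
- With a finite window, invariance holds for every integrable program and every family of measurable involutions. Ergodicity is inherited from the finite-dimensional samplers (Thm. 3.3).
- The mean square error obeys explicit non-asymptotic bounds (Thm. 4.1).
- For bounded weights, a windowed sampler is asymptotically minimax optimal up to an absolute constant, among all black-box algorithms (Thm. 5.1).

The algorithm combines known devices, credited in Sec. 6. *Proofs not given in the text are in the appendix.*

**Notation.** Let $\mathbb N=\{1,2,\dots\}$, and let $\mathcal N_n$ be the standard Gaussian on $\mathbb R^n$. A sequence $x$ has length $|x|$ and prefixes $x^{1..k}$. For a kernel $P$ with $\nu(dt)P(t,dt')$ symmetric, put
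$$\nabla g(t,t'):=g(t')-g(t),\qquad \mathcal E_P(g):=\tfrac12\int(\nabla g)^2\,\nu(dt)P(t,dt').$$
We call $P$ ***ergodic*** if only constants $g\in L^2(\nu)$ have $\mathcal E_P(g)=0$. Its ***gap*** is the largest $\gamma\in[0,2]$ such that $\mathcal E_P(g)\ge\gamma\operatorname{Var}_\nu(g)$ for all $g\in L^2(\nu)$.

## 2 Background

### 2.1 Tree representable functions

Fix a standard Borel probability space $(\mathbb X,\mu_{\mathbb X})$. In all examples it is $(\mathbb R,\mathcal N_1)$. The ***trace space*** $\mathbb T:=\bigcup_n\mathbb X^n$ carries the measure $\mu_{\mathbb T}:=\sum_n\mu_{\mathbb X}^n$.

A program induces a measurable weight function $w:\mathbb T\to[0,\infty)$. It is ***tree representable***: each sequence has at most one prefix of positive weight. For a finite or infinite sequence $x$, we denote this prefix by $\operatorname{tr}(x)$ and its length by $\tau(x)$. If there is none, $\tau(x):=\infty$.

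### 2.2 Nonparametric involutive MCMC

Fix a second standard Borel probability space $(\mathbb Y,\mu_{\mathbb Y})$. An $n$-dimensional ***state*** is a pair $s=(x,v)\in\mathbb S_n:=\mathbb X^n\times\mathbb Y^n$, and the ***stock measure*** is $\mu_n:=\mu_{\mathbb X}^n\otimes\mu_{\mathbb Y}^n$. Prefixes of states are taken componentwise, and $\tau(s)$ and $\operatorname{tr}(s)$ refer to $x$.

For each $n$ the sampler takes an involution $\Phi^{(n)}$ of $\mathbb S_n$ and a probability kernel $K^{(n)}$ from $\mathbb X^n$ to $\mathbb Y^n$, with density $\mathsf{pdf}K^{(n)}$ relative to $\mu_{\mathbb Y}^n$. The ***stock kernels*** are those with density $1$.

From a trace $t$, NP-iMCMC draws $v\sim K^{(|t|)}(t,\cdot)$ and sets $s=(t,v)$. It appends stock draws to $s$ until the image of $s$ under the involution has a trace, which it then accepts or rejects. Mak et al. (2022, Sec. 3.5) state that the posterior $\nu:=w\mu_{\mathbb T}/Z$ is invariant if the involutions are differentiable and:

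- **(V1)** $0<Z:=\int w\,d\mu_{\mathbb T}<\infty$.
- **(V2)** $\mu_{\mathbb T}(w>0)=1$; equivalently, $\mu_{\mathbb X}^{\mathbb N}(\tau<\infty)=1$.
- **(V3)** $(\Phi^{(n)}s)^{1..j}=\Phi^{(j)}(s^{1..j})$ whenever $s\in\mathbb S_n$ and $\tau(s)\le j\le n$.

We write ***NP-MH*** for the instance with $(\mathbb Y,\mu_{\mathbb Y})=(\mathbb X,\mu_{\mathbb X})$, stock kernels and the swap $(x,v)\mapsto(v,x)$.

## 3 Windowed nonparametric involutive MCMC

### 3.1 Example: a probabilistic grammar

The following program generates a binary tree. Its weight is $1$ on every complete trace.

```
def S():
    if abs(sample(normal(0, 1))) > 1:
        S(); S()
```

Take Gaussian stock kernels and $\Phi^{(n)}(x,v):=(2v,x/2)$.

**Proposition 3.1.** *These inputs satisfy V1–V3, and the involutions are linear. From every trace, an iteration of NP-iMCMC runs forever with probability greater than $0.37$. In particular, $\nu$ is not invariant.*

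*Proof.* Under the prior, a call branches with probability $0.317\ldots<1/2$. The tree is thus almost surely finite, which gives V1 and V2. The involutions act coordinatewise, which gives V3.

The coordinates of the proposal, appended ones included, are independent Gaussians of variance $4$. On these values a call branches with probability $\rho=\mathcal N_1(|v|>1/2)=0.617\ldots$. The tree is finite with probability equal to the least root of $u=1-\rho+\rho u^2$, namely $(1-\rho)/\rho<0.63$. Otherwise the extension loop never exits. ∎

The faulty step is in the termination lemma of Mak et al. (2022, App. B.4.1). It bounds the pushforward of the stock measure under $\Phi^{(n)}$ by the stock measure itself, which invertibility does not justify.

Our remedy is to draw a range of dimensions before each iteration and to reject once the range is exhausted.

### 3.2 State space, target density and assumptions

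From now on **we assume only V1** and that the involutions are measurable. Any use of V2 or V3 is stated explicitly.

**State density.** For $s=(x,v)$ with $k=\tau(s)<\infty$, let
$$\zeta(s):=Z^{-1}\,w(x^{1..k})\,\mathsf{pdf}K^{(k)}(x^{1..k},v^{1..k}),$$
and let $\zeta(s):=0$ if $\tau(s)=\infty$. A state $s\in\mathbb S_n$ is ***good*** if both $s$ and $\Phi^{(n)}s$ have a trace.

**Acceptance probability.** Following Tierney (1998), put $\lambda_n:=\mu_n+\Phi^{(n)}_*\mu_n$, which is $\Phi^{(n)}$-invariant, and $h_n:=d\mu_n/d\lambda_n$. Define
$$\operatorname{acc}_n(s):=\min\Big\{1,\ \frac{(\zeta h_n)(\Phi^{(n)}s)}{(\zeta h_n)(s)}\Big\},$$
with value $0$ when the denominator vanishes. If $\Phi^{(n)}$ preserves $\mu_n$, we take $h_n=1/2$. If $\Phi^{(n)}$ is differentiable and $\mu_n$ has Lebesgue density $\varphi$, then
$$\frac{h_n(\Phi^{(n)}s)}{h_n(s)}=\frac{\varphi(\Phi^{(n)}s)}{\varphi(s)}\,\big|\det D\Phi^{(n)}(s)\big|\quad\text{for }\mu_n\text{-almost every }s,$$
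and we recover the acceptance ratio of NP-iMCMC.

**Parametric samplers.** Let $z_n:=\nu(|t|\le n)$. When $z_n>0$, let $\hat\nu_n$ be the probability measure on $\{x\in\mathbb X^n:\tau(x)\le n\}$ with $\mu_{\mathbb X}^n$-density proportional to $w(\operatorname{tr}x)$.

The ***parametric sampler*** $Q_n$ is the ordinary involutive sampler for $\hat\nu_n$. It draws the first $\tau(x)$ auxiliary coordinates from $K^{(\tau(x))}(\operatorname{tr}x,\cdot)$ and the others from $\mu_{\mathbb Y}$. It then applies $\Phi^{(n)}$ and accepts with probability $\operatorname{acc}_n$. We write $\gamma_n$ for its gap, with $\gamma_n:=0$ if $z_n=0$.

### 3.3 Algorithm

A ***window*** is a random pair $(A,B)\in\mathbb N\times(\mathbb N\cup\{\infty\})$ with $A\le B$. It is *finite* if $B<\infty$ almost surely.

> **Windowed NP-iMCMC.** Given the current trace $t_0$:
>
> 1. Draw $(A,B)$ independently of the past. If $|t_0|>B$, return $t_0$.
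> 2. Draw $v\sim K^{(|t_0|)}(t_0,\cdot)$ and set $s:=(t_0,v)$. Pad $s$ with stock draws to dimension $n:=\max\{|t_0|,A\}$.
> 3. Set $s':=\Phi^{(n)}s$. If $s'$ has a trace, go to Step 4. Otherwise, if $n=B$, return $t_0$. Otherwise append one stock draw to each component of $s$, increment $n$ and repeat this step.
> 4. If $s'^{\,1..j}$ is good for some $A\le j<n$, return $t_0$.
> 5. Return $\operatorname{tr}(s')$ with probability $\operatorname{acc}_n(s)$, and $t_0$ otherwise.

We write $P$ for the resulting kernel. Thus $P(t,\mathbb T)$ is the probability that an iteration from $t$ halts.

**Remark 3.2.**

(i) Under V3, Step 4 never rejects (Lem. A.2). The window $(1,\infty)$ then gives NP-iMCMC.

(ii) If $A=B=n\ge|t_0|$, an iteration pads the trace, makes one step of $Q_n$ and reads off the new trace.

(iii) Without V3, Step 4 is needed. Let $w$ be the indicator of $\{[x]:x>0\}\cup\{[x,y]:x\le0\}$. Take stock kernels, the window $(1,2)$, the identity for $\Phi^{(1)}$ and the swap for $\Phi^{(2)}$. Without Step 4, mass moves from length 2 to length 1 and never returns.

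(iv) Like NP-iMCMC, the algorithm must test whether a finite sequence has a trace. If the program can loop without sampling, a dummy draw at each recursive call makes this test effective.

### 3.4 Generalisations

**Hybrid state space.** No smooth structure is used, so $\mathbb X$ and $\mathbb Y$ may have discrete components.

**Conjugated involutions.** Trick 4 of Neklyudov et al. (2020) replaces $\Phi^{(n)}$ by $\Psi_n^{-1}\circ\Phi^{(n)}\circ\Psi_n$. Mak et al. (2022, Sec. 4.2) point out that V3 obstructs it. Here any bimeasurable bijections $\Psi_n$ are admissible.

**Other parametric kernels.** When $A=B$ almost surely, the proofs of Thms. 3.3 and 4.1(a) need only the description in Rem. 3.2(ii). Any $\hat\nu_n$-reversible kernel can then serve as $Q_n$.

### 3.5 Correctness

The proof has two parts. First, Step 4 ensures that a move and its reverse leave the loop in the same dimension. Accepted moves therefore balance in each dimension separately, whether or not other runs diverge (Lem. A.1).

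Second, we compare $P$ with the parametric samplers. Put
$$\omega_n:=\begin{cases}\Pr(B=n)&\text{if V3 holds,}\\ \Pr(A=B=n)&\text{otherwise.}\end{cases}$$
Then $P$ makes at least the moves of the mixture of the $Q_n$ with weights $\omega_n$ (Lem. A.3). These two facts give the following theorem.

**Theorem 3.3 (Invariance and convergence).** *Assume V1.*

1. *For every window, $\nu(dt)P(t,dt')$ is symmetric. Moreover, $\nu P=\nu$ if and only if an iteration halts almost surely from $\nu$-almost every trace.*
2. *For every finite window, an iteration halts almost surely from every trace, and $\nu$ is invariant.*
3. *Suppose the window is finite and, for infinitely many $n$, $\omega_n>0$ and $Q_n$ is ergodic. Then for each $f\in L^1(\nu)$ and $\nu$-almost every initial trace, the sample averages of $f$ converge almost surely to $\nu(f)$. If also $|t|$ is unbounded under $\nu$, the chain converges to $\nu$ in total variation from every initial law absolutely continuous with respect to $\nu$.*

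Part 1 also tells us when the original statement is valid. Suppose that the $\Phi^{(n)}$ commute with *all* prefix maps, so that they define a map $\Phi^{(\infty)}$ on infinite states. Let $\sigma$ be the law of the $x$-component of $\Phi^{(\infty)}s$ when $s$ has the stock law.

**Proposition 3.4.** *Let $\mathbb X=\mathbb R$. For such involutions, NP-iMCMC leaves $\nu$ invariant for all auxiliary kernels and all $w$ satisfying V1 and V2 if and only if $\sigma\ll\mu_{\mathbb X}^{\mathbb N}$. If the same involution $\phi$ acts on each coordinate, this holds if and only if the $x$-marginal of $\phi_*\mu_1$ is $\mu_{\mathbb X}$.*

For example, the Gaussian random walk $\phi(x,v)=(x+\epsilon v,-v)$ fails this test for every $\epsilon>0$.

## 4 Error bounds for windowed samplers

### 4.1 Transferring spectral gaps

Let $f:\mathbb T\to[0,1]$ be measurable, and let $\hat f_m$ be its average over the first $m$ samples. Put
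$$c_k:=\Pr(B\ge k),\qquad \Gamma_k:=\sum_{n\ge k}\omega_n\gamma_n .$$
A trace of length $k$ moves with probability at most $c_k$. So when the window is finite and lengths are unbounded, $P$ itself has gap zero. The Monte Carlo rate nevertheless survives, because the slowdown enters only through a posterior average.

**Theorem 4.1 (Mean square error).** *Assume V1. Suppose that iterations halt almost surely from $\nu$-almost every trace, and that the initial law is at most $D\nu$. Then for all $m$,*
$$\mathbb E\big(\hat f_m-\nu(f)\big)^2\le\frac{2D\Lambda}{m}$$
*in each of the following cases.*

- *(a) The involutions are arbitrary, and $\Lambda=\mathbb E_\nu[1/\Gamma_{|t|}]$.*
- *(b) V3 holds, $A=1$, and $\Lambda=\gamma^{-2}\,\mathbb E_\nu[1/c_{|t|}]$. Here $\gamma$ is the gap of NP-iMCMC with divergence counted as rejection.*
- *(c) The sampler is windowed NP-MH with $A=1$, $w\le W$, and $\Lambda=(W/Z)\,\mathbb E_\nu[1/c_{|t|}]$.*

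### 4.2 A window that needs no tuning

**Corollary 4.2.** *Run windowed NP-MH with $A=1$ and $c_k=1/(k\log_2^2(2k))$. For every $w$ satisfying V1, the chain is ergodic, and an iteration feeds the program fewer than two values on average. If $w\le W$, then Thm. 4.1 holds with $\Lambda=(W/Z)\,\mathbb E_\nu[\,|t|\log_2^2(2|t|)\,]$.*

*Proof.* Summing over dyadic blocks gives $\mathbb EB=\sum_kc_k\le\sum_{j\ge1}j^{-2}<2$. Each $Q_n$ is an independence sampler whose accepted moves have a law equivalent to $\hat\nu_n\otimes\hat\nu_n$, so it is ergodic. Apply Thms. 3.3 and 4.1(c). ∎

### 4.3 Dimension-dependent step sizes

Random-walk proposals in dimension $n$ call for a step size of order $n^{-1/2}$ (Roberts et al., 1997). The next result shows what is gained by allowing this.

As in a mixture model of unknown size, let the first draw determine the length. Specifically, let the support of $w$ be $\{t:|t|=\ell(|t^1|)\}$, where $\ell:[0,\infty)\to\mathbb N$ is non-decreasing. Suppose that $0<w_-\le w\le w_+$ on the support, and that $\nu(|t|=k)\asymp k^{-\beta-1}$ for some $\beta>2$. Take Gaussian stock kernels and $\Phi^{(n)}(x,v):=(x+\epsilon_nv,-v)$ with $\epsilon_n>0$. For this family, V3 forces $\epsilon_n$ to be constant.

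**Proposition 4.3.** *Start the chain from $\nu$.*

1. *For any constant step size, NP-iMCMC has $m\,\mathbb E(\hat f_m-\nu(f))^2\to\infty$ when $f$ is the indicator of even length.*
2. *For $\epsilon_n=n^{-1/2}$ and $A=B$ with $\Pr(B=n)\propto n^{-1-\beta/2}$, we have $\mathbb EB<\infty$, and the mean square error is $O(1/m)$ uniformly over $f:\mathbb T\to[0,1]$.*

## 5 Optimality

We now compare the windowed sampler with every algorithm that accesses a program by running it.

**Black-box algorithms.** Let $\mathbb X=\mathbb R$ with the Gaussian measure. A *model* is a pair $(w,f)$, where $f:\mathbb T\to[0,1]$ is the return value. A *query* is a sequence $x\in\mathbb R^n$. Its answer is "running" if $w(x)=0$, and $(w(x),f(x))$ otherwise. The query is permitted if $n=1$, or if $x^{1..n-1}$ was previously answered "running".

One query thus advances one execution by one draw. Algorithms may be randomised and adaptive. They may choose the values freely, and may pause, copy or abandon executions at no charge.

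**The model class.** Fix $Z_0\in(0,1/2]$ and positive non-increasing sequences $p,q$ with $p_1=q_1=1$ and $p_n\to0$. Consider all models with
$$w\le1,\qquad Z\ge Z_0,\qquad \mu_{\mathbb X}^{\mathbb N}(\tau\ge n)\le q_n,\qquad\nu(|t|\ge n)\le p_n\qquad(n\in\mathbb N).$$
The first three conditions imply $\nu(|t|\ge n)\le q_n/Z_0$, so we assume $Z_0p_n\le q_n$ without loss of generality. We do not require $q_n\to0$.

Let $R(T)$ be the infimum of the worst-case mean square error in estimating $\nu(f)$, taken over algorithms that make at most $T$ queries in expectation on each model of the class. With $d_n:=p_n-p_{n+1}$, define
$$\mathcal C(p,q):=\inf_c\Big(\sum_nc_nq_n\Big)\Big(\sum_n\frac{d_n}{c_n}\Big)\in[1,\infty],$$
where $c$ ranges over positive non-increasing sequences.

The first factor bounds the cost of an iteration of windowed NP-MH, and the second bounds the expectation in Thm. 4.1(c). For the converse, we show that every algorithm determines such a sequence $c$, through the number of executions it carries to each depth.

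**Theorem 5.1 (Minimax cost).**
$$\frac{\mathcal C(p,q)}{208\,Z_0}\ \le\ \liminf_{T\to\infty}T\,R(T)\ \le\ \limsup_{T\to\infty}T\,R(T)\ \le\ \frac{4\,\mathcal C(p,q)}{Z_0}.$$
*The upper bound is obtained by windowed NP-MH, started from one rejection sample of bounded length. The lower bound holds even if the class is restricted to models satisfying V2.*

**Corollary 5.2.** *Let $q_n=n^{-\alpha}$ and $p_n=n^{-\beta}$, where $0\le\alpha\le\beta$ and $\beta>0$. If $\alpha+\beta>1$, then $R(T)\asymp1/T$. If $\alpha+\beta\le1$, then $T\,R(T)\to\infty$.*

*Proof.* We have $d_n\asymp n^{-\beta-1}$. Cauchy–Schwarz gives $\mathcal C(p,q)\ge(\sum_n\sqrt{q_nd_n})^2$, which is infinite when $\alpha+\beta\le1$. Otherwise $c_n=n^{(\alpha-\beta-1)/2}$ makes both factors finite. ∎

Without a window, the expected cost of an NP-MH iteration is the prior mean of $\tau$. For a prior tail of order $n^{-\alpha}$ this is infinite whenever $\alpha\le1$, however light the posterior tail is.

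## 6 Related work and Conclusion

**Involutive MCMC.** The framework is due to Neklyudov et al. (2020) and Cusumano-Towner et al. (2020). Acceptance rules for measurable involutions go back to Tierney (1998) and were developed by Andrieu et al. (2020) and Glatt-Holtz et al. (2020). Lem. A.1 applies their balance argument to the extension loop. Step 4 is a reversibility check of the kind used by Zappa et al. (2018).

**Trans-dimensional samplers.** The setting and the extension loop come from Mak et al. (2021; 2022). The first of these papers also gives a qualitative convergence result for nonparametric Hamiltonian Monte Carlo. Dash et al. (2023) and Crăciun et al. (2026) work with lazily evaluated infinite states. In the latter work, unvisited coordinates undergo a rotation that preserves the Gaussian measure. Prop. 3.4 shows that, without a window, a coordinatewise involution must have a property of this kind. We know of no error or cost bounds for these samplers.

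Qin (2023) proves geometric ergodicity for trans-dimensional chains with finitely many models. His quantitative bound allows countably many models, but involves the infimum of the within-model gaps. Thm. 4.1(a) allows $\gamma_n\to0$, although $\gamma_n$ also accounts for moves between models, so the hypotheses are not directly comparable. Padding to a common dimension appears in Carlin and Chib (1995) and Brooks et al. (2003).

**Random truncation.** Walker (2007) uses random truncation levels to sample Dirichlet mixtures, and Luby et al. (1993) study cutoffs for Las Vegas algorithms. The functional $\mathcal C(p,q)$ has the form of the work–variance product optimised by Rhee and Glynn (2015) for independent replications; see also Giles (2008). Creutzig et al. (2009) prove lower bounds for integrating Lipschitz functionals when cost depends on dimension. What we add is that this product controls a trans-dimensional Markov chain with no spectral gap, and that it is a lower bound for all black-box inference.

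**Conclusion.** A finite window repairs the correctness theorem of NP-iMCMC and reduces its assumptions to integrability. It also yields error bounds and, for bounded weights, the optimal cost up to a constant.

Some limits remain. The gaps in Thm. 4.1(a,b) must be established for each sampler. The optimal window depends on $p$ and $q$, and the untuned window of Cor. 4.2 need not attain the optimum. We have not treated persistent, nonreversible samplers, and we report no experiments.

# Appendix

## A Windowed NP-iMCMC and its Correctness

### A.1 Accepted Moves

For $a\le n$, let $U_n^a$ be the set of good states $s\in\mathbb S_n$ such that no prefix $s^{1..j}$ with $a\le j<n$ is good. Define
$$F_n^a:=\min\big\{\mathbf 1_{U_n^a}\zeta h_n,\ (\mathbf 1_{U_n^a}\zeta h_n)\circ\Phi^{(n)}\big\}\,\lambda_n .$$

**Lemma A.1.** *Let $t_0\sim\nu$, fix the window $(a,b)$, and let $n\in\mathbb N$ satisfy $a\le n\le b$. The law of $s$, restricted to the event of acceptance in dimension $n$, is $F_n^a$. It is the largest $\Phi^{(n)}$-invariant measure below $\mathbf 1_{U_n^a}\zeta\mu_n$.*

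*Proof.* Make all stock draws in advance, so that $(t_0,v)$ is extended to an infinite state. On the event $|t_0|=k\le n$, its $n$-prefix has $\mu_n$-density $Z^{-1}w(x^{1..k})\,\mathsf{pdf}K^{(k)}(x^{1..k},v^{1..k})$. At most one of these densities is non-zero at any state. Hence on the event $|t_0|\le n$, the $n$-prefix has law $\zeta\mu_n=\zeta h_n\lambda_n$.

Prefixes shorter than $t_0$ are not good. Any other prefix is good exactly when its image has a trace. So Step 4 is reached in dimension $n$ exactly when the $n$-prefix $s$ lies in $U_n^a$. Since $\Phi^{(n)}$ preserves goodness, Step 4 is then passed exactly when $\Phi^{(n)}s\in U_n^a$. Multiplying by $\operatorname{acc}_n$ gives $F_n^a$.

Both $\lambda_n$ and the minimum are invariant under $\Phi^{(n)}$, so $F_n^a$ is too. Now let $F\le\mathbf 1_{U_n^a}\zeta h_n\lambda_n$ be invariant. Pushing this inequality forward by $\Phi^{(n)}$ bounds the density of $F$ by the second term of the minimum as well. ∎

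For the window $(a,b)$, the pair of current and accepted traces therefore has the law
$$M^{a,b}:=\sum_{n\in\mathbb N,\ a\le n\le b}(\operatorname{tr},\ \operatorname{tr}\circ\,\Phi^{(n)})_*F_n^a .$$
This measure is symmetric, and its marginals are at most $\nu$. Rejections contribute only to the diagonal, so
$$\nu(dt)P(t,dt')=\mathbb E\,M^{A,B}+(\text{a measure on the diagonal}).\tag{1}$$

### A.2 Comparison with the Parametric Samplers

**Lemma A.2.** *Assume V3.*

1. *A good state $s\in\mathbb S_n$ lies in $U_n^a$ if and only if $n=\max\{a,\tau(s),\tau(\Phi^{(n)}s)\}$. In particular, Step 4 never rejects.*
2. *$M^{a,b}\ge M^{b,b}$ for $a\le b<\infty$.*

*Proof.* (1) A prefix $s^{1..j}$ with $j<\tau(s)$ is not good. For $j\ge\tau(s)$, V3 shows that its image is $(\Phi^{(n)}s)^{1..j}$. So it is good exactly when also $j\ge\tau(\Phi^{(n)}s)$. This gives the description of $U_n^a$, which is symmetric in $s$ and $\Phi^{(n)}s$.

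(2) Partition the good states of $\mathbb S_b$ into the $\Phi^{(b)}$-invariant sets
$$H_n:=\{s:\max\{a,\tau(s),\tau(\Phi^{(b)}s)\}=n\},\qquad a\le n\le b.$$
Let $F'_n$ be the image of $\mathbf 1_{H_n}F_b^b$ under $s\mapsto s^{1..n}$. By V3, on $H_n$ this map intertwines $\Phi^{(b)}$ with $\Phi^{(n)}$ and preserves both traces. By part 1, it takes values in $U_n^a$. Hence $F'_n$ is $\Phi^{(n)}$-invariant and is carried by $U_n^a$.

Moreover, $F'_n$ is at most the image of $\mathbf 1_{\{\tau\le n\}}\zeta\mu_b$, which is $\zeta\mu_n$. Lem. A.1 gives $F'_n\le F_n^a$. Pass to pairs of traces and sum over $n$. ∎

**Lemma A.3.** *For $g\in L^2(\nu)$,*
$$\mathcal E_P(g)\ge\sum_{n:\,z_n>0}\omega_nz_n\,\mathcal E_{Q_n}(g\circ\operatorname{tr}).$$

*Proof.* In a stationary step of $Q_n$, the state has law $\zeta\mu_n/z_n$. The set $U_n^n$ consists of all good states, so the accepted part of this law is $F_n^n/z_n$. Thus
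$$\tfrac12\int(\nabla g)^2\,dM^{n,n}=z_n\,\mathcal E_{Q_n}(g\circ\operatorname{tr}).$$
Finally, $\mathbb E\,M^{A,B}\ge\sum_n\omega_nM^{n,n}$. Under V3 this follows from Lem. A.2, and otherwise by discarding the windows with $A<B$. Apply (1). ∎

### A.3 Proof of Theorem 3.3

(1) Symmetry follows from (1). The two marginals are therefore equal, that is, $(\nu P)(dt)=P(t,\mathbb T)\,\nu(dt)$. This gives the equivalence.

(2) Step 3 runs at most $B$ times, and Step 4 makes at most $B$ tests. Apply part 1.

(3) Suppose $\mathcal E_P(g)=0$. By Lem. A.3, $g$ is almost surely constant on $\{|t|\le n\}$ for infinitely many $n$, and hence on $\mathbb T$. So the stationary chain is ergodic, and Birkhoff's theorem gives the first claim.

For the second claim, suppose $Pg=-g$ in $L^2(\nu)$. Then
$$\int(g(t)+g(t'))^2\,\nu(dt)P(t,dt')=0 .$$
Thus $\mathcal E_P(|g|)=0$, and $|g|$ is constant. Choose $k$ with $\Pr(B<k)>0$. Traces of length at least $k$ are repeated with positive probability, so $g$ vanishes almost surely on them. They have positive mass, so $g=0$.

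The spectral theorem now gives $P^mg\to\nu(g)$ in $L^2(\nu)$ for every $g\in L^2(\nu)$. By density and contraction, the same holds in $L^1(\nu)$. If the initial law has density $g$, reversibility shows that the law at time $m$ has density $P^mg$. ∎

### A.4 Proof of Proposition 3.4

Start from $\nu$. The infinite state $s$ in the proof of Lem. A.1 has density $\zeta$ relative to the stock law. The iteration halts exactly when $\tau(\Phi^{(\infty)}s)<\infty$. If $\sigma\ll\mu_{\mathbb X}^{\mathbb N}$, this event has probability one by V2, and Thm. 3.3(1) gives invariance.

Otherwise, inner regularity provides a compact $C\subseteq\mathbb R^{\mathbb N}$ with $\mu_{\mathbb X}^{\mathbb N}(C)=0<\sigma(C)$. Let $w(t):=1$ if $t$ is not a prefix of an element of $C$ but all its proper prefixes are. Let $w(t):=0$ otherwise.

This $w$ is measurable, since the projections of $C$ are compact, and it is tree representable. As $C$ is closed, $\{\tau=\infty\}=C$. So V1 and V2 hold with $Z=1$. With stock kernels, $\zeta=1$ almost everywhere. The iteration then diverges with probability $\sigma(C)>0$, and $\nu$ is not invariant.

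In the coordinatewise case, $\sigma$ is the law of an i.i.d. sequence. Distinct i.i.d. laws are mutually singular by the strong law of large numbers. ∎

## B Error Bounds

### B.1 A Variational Formula

The following is standard (Kipnis and Varadhan, 1986). We include the proof for the constant.

**Lemma B.1.** *Let $P$ be a $\nu$-reversible Markov kernel. Let $\Lambda(f)\in[0,\infty]$ be the infimum of the finite $\Lambda\ge0$ such that $\operatorname{Cov}_\nu(f,g)^2\le\Lambda\,\mathcal E_P(g)$ for all $g\in L^2(\nu)$. For the stationary chain, $m\operatorname{Var}(\hat f_m)\le2\Lambda(f)$. If $\Lambda(f)=\infty$, then $m\operatorname{Var}(\hat f_m)\to\infty$.*

*Proof.* Let $\rho_f$ be the spectral measure of $\bar f:=f-\nu(f)$, and put $I_\delta:=\int(1+\delta-u)^{-1}\rho_f(du)$. Cauchy–Schwarz gives $\Lambda(f)\le I_0$. For $\delta>0$ and $g=(1+\delta-P)^{-1}\bar f$, we have $\operatorname{Cov}_\nu(f,g)=I_\delta$ and $\mathcal E_P(g)\le I_\delta$. So $I_\delta\le\Lambda(f)$, and letting $\delta\downarrow0$ gives $\Lambda(f)=I_0$.

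Next, $m\operatorname{Var}(\hat f_m)=\int\chi_m\,d\rho_f$, where
$$\chi_m(u):=1+2\sum_{j=1}^{m-1}(1-j/m)u^j\ge0 .$$
For $u\ge0$, this is at most $(1+u)/(1-u)$. For $u<0$, the sum alternates with decreasing terms, so $\chi_m(u)\le1$. In both cases $\chi_m(u)\le2/(1-u)$, which gives the bound. Since $\chi_m(u)\to2/(1-u)-1$, Fatou's lemma gives the last claim. ∎

### B.2 Proof of Theorem 4.1

The law of the chain is at most $D$ times its stationary law. By Lem. B.1, it suffices to show $\Lambda(f)\le\Lambda$. We may assume $\Lambda<\infty$.

**(a)** Let $\Pi_n$ be the orthogonal projection of $L^2(\nu)$ onto the mean-zero functions that vanish outside $\{|t|\le n\}$, with $\Pi_0:=0$. Then
$$\|\Pi_ng\|^2=\min_{\kappa\in\mathbb R}\int_{|t|\le n}(g-\kappa)^2\,d\nu ,$$
which equals $z_n\operatorname{Var}_{\hat\nu_n}(g\circ\operatorname{tr})$ when $z_n>0$. The ranges increase with $n$, and $\Pi_ng\to g-\nu(g)$. So the $\Delta_k:=\Pi_k-\Pi_{k-1}$ are mutually orthogonal projections. Lem. A.3 gives
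$$\mathcal E_P(g)\ge\sum_n\omega_n\gamma_n\|\Pi_ng\|^2=\sum_k\Gamma_k\|\Delta_kg\|^2 .$$

Choose $\kappa\in[0,1]$ attaining the minimum for $\|\Pi_{k-1}f\|^2$. Using the same $\kappa$ for $\|\Pi_kf\|^2$ gives
$$\|\Delta_kf\|^2=\|\Pi_kf\|^2-\|\Pi_{k-1}f\|^2\le\int_{|t|=k}(f-\kappa)^2d\nu\le\nu(|t|=k).$$
By Cauchy–Schwarz, with sums over those $k$ for which $\nu(|t|=k)>0$,
$$\operatorname{Cov}_\nu(f,g)^2=\Big(\sum_k\langle\Delta_kf,\Delta_kg\rangle\Big)^2\le\Big(\sum_k\frac{\nu(|t|=k)}{\Gamma_k}\Big)\mathcal E_P(g).$$

**(b)** Write $M:=M^{1,\infty}$ and $c(t,t'):=c_{\max\{|t|,|t'|\}}$. By Lem. A.2(1), a move from $t$ to $t'$ takes place in dimension $\max\{|t|,|t'|\}$. Hence $\mathbb E\,M^{1,B}=c\,M$, and $\mathcal E_P(g)=\frac12\int c\,(\nabla g)^2dM$.

We use two inequalities. Since $|\nabla f|\le1$,
$$|\operatorname{Cov}_\nu(f,g)|\le\tfrac12\int|\nabla g|\,d(\nu\otimes\nu).\tag{2}$$
Next, $1/c(t,t')\le1/c_{|t|}+1/c_{|t'|}$. So for any measure $N$ whose marginals are at most $\nu$, Cauchy–Schwarz gives
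$$\Big(\tfrac12\int|\nabla g|\,dN\Big)^2\le\mathbb E_\nu[1/c_{|t|}]\cdot\tfrac12\int c\,(\nabla g)^2\,dN.\tag{3}$$

Now apply the definition of $\gamma$ to the indicator of $\{g>u\}$ and integrate over $u\in\mathbb R$, as in the proof of Cheeger's inequality. This yields
$$\gamma\int|\nabla g|\,d(\nu\otimes\nu)\le\int|\nabla g|\,dM .$$
Combine this with (2), and with (3) for $N=M$.

**(c)** NP-MH proposes the trace of a fresh prior sequence. Since $\min\{w(t),w(t')\}\ge w(t)w(t')/W$,
$$M(dt,dt')=Z^{-1}\min\{w(t),w(t')\}\,\mu_{\mathbb T}(dt)\mu_{\mathbb T}(dt')\ \ge\ (Z/W)\,\nu(dt)\nu(dt').$$
Combine this with (2), and with (3) for $N=\nu\otimes\nu$. ∎

### B.3 Proof of Proposition 4.3

**(1)** The first coordinate of the proposal fixes its length, so every iteration halts. Let $\rho<1$ be the Hellinger affinity of the distinct measures $\mu_1$ and $\Phi^{(1)}_*\mu_1$. Affinities multiply over coordinates, and $\zeta\le w_+/Z$. Using $\min\{a,b\}\le\sqrt{ab}$, we get $F_n^1(\mathbb S_n)\le(w_+/Z)\rho^n$.

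Let $g_k$ be the indicator of length $k$. Every move that changes $g_k$ has dimension at least $k$, so $\mathcal E_P(g_k)=O(\rho^k)$. For even $k$, however,
$$\operatorname{Cov}_\nu(f,g_k)=\nu(|t|=k)\,\nu(|t|\text{ odd})\asymp k^{-\beta-1}.$$
Hence $\Lambda(f)=\infty$, and Lem. B.1 applies.

**(2)** We have $\mathbb EB<\infty$ because $\beta>2$. It suffices to show that $\gamma_n\gtrsim1/n$ for large $n$. Indeed, this gives $\Gamma_k\gtrsim k^{-1-\beta/2}$, so $\mathbb E_\nu[1/\Gamma_{|t|}]\lesssim\sum_kk^{-\beta/2}<\infty$, and Thm. 4.1(a) applies.

We follow the usual conductance argument (see Andrieu et al., 2022), with two cited results.

- *Isoperimetry* (Cousins and Vempala, 2014). If $\pi$ is a standard Gaussian conditioned on a convex set, and $S_1,S_2,S_3$ is a measurable partition of that set, then $\pi(S_3)\ge(\ln2)\operatorname{dist}(S_1,S_2)\,\pi(S_1)\pi(S_2)$.
- *Cheeger's inequality* (Lawler and Sokal, 1988). If $Q$ is $\pi$-reversible and $\int_SQ(x,S^c)\,\pi(dx)\ge\kappa\,\pi(S)\pi(S^c)$ for all measurable $S$, then its gap is at least $\kappa^2/8$.

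The kernel $Q_n$ is random-walk Metropolis on $\Omega:=I\times\mathbb R^{n-1}$, where $I$ is a symmetric interval that contains $[-1,1]$ for large $n$. The unnormalised Dirichlet form and variance are both monotone and homogeneous in the target density. So $\gamma_n$ is at least $w_-/w_+$ times the gap of the corresponding kernel $Q$ with target $\pi:=\mathcal N_n(\cdot\mid\Omega)$.

Take $x,y\in\Omega$ with $\|x-y\|\le\epsilon_n/10$ and $\|x\|\le\|y\|$. For $v\sim\mathcal N_n$, consider the event
$$|v^1|\le1,\qquad x^1v^1\le0,\qquad\langle x^{2..n},v^{2..n}\rangle\le0,\qquad\|v^{2..n}\|^2\le2n .$$
By symmetry and Markov's inequality, it has probability at least $0.34/4=0.085$. On it, $x+\epsilon_nv$ lies in $\{z\in\Omega:\|z\|^2\le\|x\|^2+3\}$. Points of this set are accepted from both $x$ and $y$ with probability at least $e^{-3/2}$. The two proposal laws are within $0.04$ in total variation. Hence $Q(x,\cdot)$ and $Q(y,\cdot)$ share mass at least $0.045\,e^{-3/2}>0.01$.

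Given $S\subseteq\Omega$, let $S_1\subseteq S$ and $S_2\subseteq\Omega\setminus S$ consist of the points that cross to the other side with probability below $0.005$. Let $S_3$ be the rest of $\Omega$. Then $\operatorname{dist}(S_1,S_2)\ge\epsilon_n/10$, and reversibility gives $\int_SQ(x,S^c)\,\pi(dx)\ge\pi(S_3)/400$.

If $\pi(S_1)\le\pi(S)/2$ or $\pi(S_2)\le\pi(S^c)/2$, then $\pi(S_3)\ge\pi(S)\pi(S^c)/2$. Otherwise isoperimetry gives $\pi(S_3)\ge(\ln2)\,\epsilon_n\,\pi(S)\pi(S^c)/40$. So $\kappa\gtrsim\epsilon_n$, and $\gamma_n\gtrsim1/n$. ∎

## C The Minimax Cost of Inference

We prove Thm. 5.1, writing $\mathcal C:=\mathcal C(p,q)$.

### C.1 Upper Bound

Suppose $\mathcal C<\infty$. Take $c$ with both factors finite, scaled so that $c_1=1$. Run windowed NP-MH with $A=1$ and $\Pr(B\ge n)=c_n$, storing the weight and value of the current trace.

An iteration makes at most $\min\{B,\tau(x)\}$ queries, where $x$ is a fresh prior sequence. The mean of this number is at most $\sum_nc_nq_n<\infty$. In particular, the iteration halts almost surely.

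To initialise, choose $n_0$ with $p_{n_0+1}\le1/2$. Run the program on at most $n_0$ prior draws, and if it terminates with trace $t$, keep $t$ with probability $w(t)$. Repeat until a trace is kept. Each attempt succeeds with probability $Zz_{n_0}\ge Z_0/2$, so the expected cost is at most $2n_0/Z_0$. The result has law $\nu(\cdot\mid|t|\le n_0)\le2\nu$.

Since $1/c_n$ is non-decreasing, the bound on the posterior tail gives $\mathbb E_\nu[1/c_{|t|}]\le\sum_nd_n/c_n$. By Thm. 4.1(c), the mean square error after $m$ samples is at most
$$\frac4{mZ_0}\sum_n\frac{d_n}{c_n}.$$
Take $m=\lfloor(T-2n_0/Z_0)/\sum_nc_nq_n\rfloor$, let $T\to\infty$, and take the infimum over $c$. ∎

### C.2 Reduction to Bounded Lengths

Fix $L\ge2$. Put $\bar d_n:=d_n$ and $\bar e_n:=q_n-q_{n+1}$ for $n<L$, and put $\bar d_L:=p_L$ and $\bar e_L:=q_L$. These are probability vectors on $\{1,\dots,L\}$ with tails $p$ and $q$. Let
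$$\mathcal C_L:=\inf_{c_1\ge\dots\ge c_L>0}\Big(\sum_{n\le L}c_nq_n\Big)\Big(\sum_{n\le L}\frac{\bar d_n}{c_n}\Big).$$

**Lemma C.1.** $\liminf_{L\to\infty}\mathcal C_L\ge\mathcal C$.

*Proof.* Suppose the lower limit $C'$ is finite. Choose sequences $c^L$ with $c^L_1=1$ whose products tend to $C'$ along a subsequence. Both factors are at least $1$, so both are bounded. Pass to a further subsequence on which both factors converge and $c^L$ converges pointwise to a non-increasing sequence $c$. Fatou's lemma gives
$$\Big(\sum_nc_nq_n\Big)\Big(\sum_{n:\,d_n>0}\frac{d_n}{c_n}\Big)\le C'.$$
Thus $c_n>0$ whenever $d_n>0$. There are infinitely many such $n$, because $p$ is positive and tends to zero. By monotonicity $c$ is positive, so $\mathcal C\le C'$. ∎

### C.3 Lower Bound

We use the classical method of bounding the worst-case error by the error on a random model.

**A random model.** Let $\theta_1,\dots,\theta_L$ be independent and uniform on $[0,1]$, and put $\eta:=Z_0p_L/2$. Split $\mathbb R$ into $J$ intervals, called *cells*, of equal Gaussian measure. Given $\theta$, label the cells independently as follows, where $n$ ranges over $1,\dots,L$.

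| Probability | Length | Weight | Value |
|---|---|---|---|
| $Z_0\bar d_n/2$ | $n$ | $1$ | a Bernoulli$(\theta_n)$ bit |
| $\bar e_n/4$ | $n$ | $\eta$ | $1/2$ |
| $Z_0$ | $1$ | $1$ | $1/2$ |
| $3/4-3Z_0/2$ | $1$ | $\eta$ | $1/2$ |

The program looks up the cell of its first draw. It draws and ignores further values until it reaches the labelled length, and then terminates with the labelled weight and value. Every such model satisfies V2.

Let $r_n$ be the probability that a label has length at least $n$. Then $r_1=1$, and for $2\le n\le L$,
$$r_n=Z_0p_n/2+q_n/4\in[\,q_n/4,\ 3q_n/4\,].$$
As $J\to\infty$, the label frequencies converge in probability to their conditional probabilities given $\theta$. This gives the following limits.

- The normalising constant tends to $\bar Z:=3Z_0/2+\eta(1-3Z_0/2)$, which lies in $[3Z_0/2,\,2Z_0]$.
- For $2\le n\le L$, the prior tail tends to $r_n<q_n$.
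- For $2\le n\le L$, the posterior tail tends to $(Z_0p_n/2+\eta q_n/4)/\bar Z<p_n$.

Both tails vanish beyond $L$. Hence the probability $\delta_J$ that the model is outside the class tends to zero. Likewise $\varepsilon_J:=\mathbb E|\nu(f)-\psi|\to0$, where $\psi\in[0,1]$ has the form
$$\psi=\text{constant}+\frac{Z_0}{2\bar Z}\sum_{n\le L}\bar d_n\theta_n,\qquad\frac{Z_0}{2\bar Z}\ge\frac14 .$$

**Running an algorithm on it.** Take an algorithm with expected cost at most $T$ and mean square error at most $R$ on the class. Clip its output to $[0,1]$. Fix an integer $T'$, and stop the algorithm with output $0$ if it attempts more than $T'$ queries. On a model of the class, this happens with probability at most $T/T'$.

Run the modified algorithm on the random model, and call its output $\hat\psi$. For large $J$, its expected number of queries is at most $T+T'\delta_J\le T+1$. Also,
$$\mathbb E(\hat\psi-\psi)^2\le R+T/T'+\delta_J+2\varepsilon_J.\tag{4}$$

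**The algorithm determines a sequence $c$.** Call a query a *probe of depth $n$* if it is the first query of length $n$ whose first entry lies in its cell. Every other query repeats the answer of an earlier probe.

When a probe of depth $n$ is made, all that has been revealed about its cell is that the length is at least $n$. The labels are independent given $\theta$. So, conditionally on $\theta$ and the history, the probe is answered "running" with probability $r_{n+1}/r_n$ (where $r_{L+1}:=0$), and it reveals a bit with probability $Z_0\bar d_n/(2r_n)$.

For $n\le L$, let $N_n$ count the probes of depth $n$, let $Y_n$ count the bits they reveal, and put $c_n:=\mathbb EN_n/r_n$. Each probe of depth $n+1$ requires a probe of depth $n$ in the same cell that was answered "running". Summing the conditional probabilities over the at most $T'$ queries gives $\mathbb EN_{n+1}\le\mathbb EN_n\cdot r_{n+1}/r_n$, and similarly determines $\mathbb EY_n$. Using also $q_n\le4r_n$, we obtain
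$$c_{n+1}\le c_n,\qquad\mathbb EY_n=\tfrac12Z_0\bar d_nc_n,\qquad\sum_{n\le L}c_nq_n\le4\sum_{n\le L}\mathbb EN_n\le4(T+1).\tag{5}$$

**The remaining uncertainty.** Let $\mathcal H$ be the final history, including the algorithm's own randomness. Only the values of the revealed bits have conditional probabilities that depend on $\theta$. The likelihood of $\mathcal H$ is therefore proportional to $\prod_n\theta_n^{y_n}(1-\theta_n)^{Y_n-y_n}$, where $y_n$ counts the ones revealed at depth $n$.

Given $\mathcal H$, the $\theta_n$ are thus independent with laws $\mathrm{Beta}(y_n+1,\,Y_n-y_n+1)$. A $\mathrm{Beta}(a,b)$ variable $\theta$ has variance $\mathbb E[\theta(1-\theta)]/(a+b)$. By Cauchy–Schwarz,
$$\mathbb E\operatorname{Var}(\theta_n\mid\mathcal H)=\mathbb E\,\frac{\theta_n(1-\theta_n)}{Y_n+2}\ \ge\ \frac{\big(\mathbb E\sqrt{\theta_n(1-\theta_n)}\big)^2}{\mathbb EY_n+2}=\frac{(\pi/8)^2}{\mathbb EY_n+2}.$$

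Put $\kappa:=\max\{4/(Z_0\bar d_n):\bar d_n>0\}$. Since $\hat\psi$ is a function of $\mathcal H$, (5) gives
$$\mathbb E(\hat\psi-\psi)^2\ \ge\ \mathbb E\operatorname{Var}(\psi\mid\mathcal H)\ \ge\ \frac{\pi^2}{1024}\sum_{n\le L}\frac{\bar d_n^{\,2}}{Z_0\bar d_nc_n/2+2}\ \ge\ \frac{\pi^2}{512\,Z_0}\sum_{n\le L}\frac{\bar d_n}{c_n+\kappa}.$$
By (5), the sequence $c_n+\kappa$ is positive and non-increasing, and $\sum_{n\le L}(c_n+\kappa)q_n\le4(T+1)+L\kappa$. The definition of $\mathcal C_L$ therefore yields
$$\mathbb E(\hat\psi-\psi)^2\ \ge\ \frac{\pi^2}{512\,Z_0}\cdot\frac{\mathcal C_L}{4(T+1)+L\kappa}.$$

The right side does not depend on $J$, on $T'$ or on the algorithm. Letting $J\to\infty$ and then $T'\to\infty$ in (4) shows that it is a lower bound for $R(T)$. Hence
$$\liminf_{T\to\infty}T\,R(T)\ \ge\ \frac{\pi^2\,\mathcal C_L}{2048\,Z_0}\ \ge\ \frac{\mathcal C_L}{208\,Z_0}.$$
Let $L\to\infty$ and apply Lem. C.1. ∎
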